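# A Supporting-Line Proof of the Optimal Speed Profile for Emission-Minimizing Trucks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the speed planning theorem of Su, Zhou, Liu, Xu, Chen, and Zeng. A truck must cross a road segment in a given time. Its emission rate consists of $n$ pieces, cut from functions that are convex and strictly ordered over the whole speed range. The theorem finds an optimal speed profile among $O(n^2)$ candidates built from breakpoints and points of tangency. Like the theorem, we presuppose that these points of tangency exist, which is automatic for continuous pieces. After correcting three slips in the printed statement, we prove the theorem by exhibiting one line that lies below the emission rate and touches it at the speeds used. The proof consists of two short lemmas and an averaging step. It needs no reduction to two speeds and no prior existence of an optimum. It also shows that $n-1$ fixed pairs of speeds, together with constant-speed driving, serve all travel times, and it tells which to use.

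**Index Terms**—Timely transportation, emission, speed planning, convex envelope, supporting line

## I. INTRODUCTION

A heavy-duty truck changes its gear and its fuel injection strategy as it speeds up, and each change can make its emission rate jump. A constant speed therefore need not be the cleanest way to cross a road segment on time. It can be better to stay at a switching speed for part of the segment and to drive faster for the rest.

Su *et al.* [1] determine the best such profile when the emission rate is piece-wise convex and staircase-shaped. Their main structural result [1, Thm. 2] says that either a constant speed or a pair of speeds is optimal. In the second case, the lower speed is a breakpoint and the higher one is a clamped point of tangency from that breakpoint. Their routing algorithm evaluates its edge costs by this theorem. The other two theorems of [1], on NP-hardness and on a duality gap, have one-sentence proofs, and we do not revisit them.

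The proof in [1] starts from an arbitrary profile and improves it. It removes speeds until two remain, moves the lower one, and then moves the higher one. Each step needs its own analysis. In this paper, we write down a profile together with a line that certifies its optimality. The **contributions** are as follows.

▷ We give a short, self-contained proof of [1, Thm. 2], with its slips corrected, under the original assumptions. We do not assume differentiability, strict convexity, or monotonicity of the pieces.

▷ The same proof identifies the winning candidate. Each interior breakpoint has a chord, which we call its bridge, that does not depend on the travel time. The first bridge that spans the required average speed is optimal. If there is none, constant speed is optimal.

## II. RELATED WORK

**Speed planning for trucks.** Deng *et al.* [2] show by Jensen's inequality that constant speed is optimal for a convex cost rate. The staircase model, the clamped points of tangency, and the candidate list used here come from [1]. The proof there rests on five lemmas proved in its appendix (Lemmas 3, 4, 5, 9, and 10) and on the chordal slope lemma. It is the only proof of the theorem that we have seen. We have not been able to consult the preliminary version [3].

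**Convex envelopes.** It is classical that the infimum cost of a mixture with a given mean is the convex envelope, and that in one dimension two-point mixtures give the same infimum [4, Cor. 17.1.5]. A two-speed result also appears in processor scheduling [5]. Citing this fact would shorten [1] by replacing its Lemma 3. The work of locating the two speeds would remain.

Envelope algorithms are known for piece-wise linear-quadratic functions [6] and for polynomials [7]. Del Pia and Khajavirad [8, Sec. 2.2] describe the envelope of a continuous function by contact points and bridges, and we borrow the word "bridge" from that usage. These works treat other classes of functions and do not use an ordering of the pieces.

**Origin of the tools.** Averaging an affine lower bound is the usual proof of Jensen's inequality and an instance of weak duality. Drawing the line of least slope from a point is the gift-wrapping step of Jarvis [9]. What we add is the observation that, for a staircase, the first such line whose chord spans the average speed lies below the entire graph. Table I compares the arguments.

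| Argument | Two speeds suffice | Lower speed | Higher speed | Winning candidate |
|---|---|---|---|---|
| [1] | Exchange computation | Lemmas 4, 8 of [1] | Lemmas 5, 9, 10 of [1] | Search |
| [1] shortened by [4] | Carathéodory's theorem | As in [1] | As in [1] | Search |
| This work | By-product | One sign check | One sublevel set | Named by comparing two lines |

TABLE I: How each argument handles the parts of the theorem.

## III. MODEL AND PROBLEM FORMULATION

### A. Emission Rate Function

Fix speeds $0<s_0<s_1<\dots<s_n$ and write $I_k=(s_{k-1},s_k]$. The emission rate is $f(r)=f_k(r)$ for $r\in I_k$. The functions $f_k:[s_0,s_n]\to\mathbb R$ satisfy the two assumptions of [1]:

- **piece-wise convex:** every $f_k$ is convex on $[s_0,s_n]$;
- **staircase-shaped:** $f_1<f_2<\dots<f_n$ on $[s_0,s_n]$.

In particular,

$$f_k\le f\quad\text{on }(s_{k-1},s_n].\tag{1}$$

A *supporting line* of a convex function $g$ at $p$ is an affine function $\ell\le g$ with $\ell(p)=g(p)$. We use the elementary facts that one exists at every interior point, and that any slope between the one-sided derivatives $\partial_-g(p)$ and $\partial_+g(p)$ gives one.

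### B. Problem Formulation

To cover a distance $D$ in time $t$, the truck must average the speed $\bar r=D/t$. Suppose it spends a fraction $\beta_k$ of the time at a speed $r_k\in I_k$. The speed planning problem [1, Eq. (9)] is

$$
\begin{aligned}
f^*(\bar r)=\min\ &\sum_{k=1}^n\beta_kf_k(r_k)\\
\text{s.t. }&\sum_{k=1}^n\beta_k=1,\quad\sum_{k=1}^n\beta_kr_k=\bar r,\quad\beta_k\ge0,\quad r_k\in I_k.
\end{aligned}\tag{2}
$$

If $\bar r=s_n$, constant speed is the only feasible profile. We therefore fix $\bar r\in(s_0,s_n)$ and let $m$ be the index with $\bar r\in I_m$.

### C. Points of Tangency

For $1\le i<j\le n$, the slope from the corner $(s_i,f(s_i))$ to the graph of $f_j$ is

$$T_{ij}(r)=\frac{f_j(r)-f(s_i)}{r-s_i},\qquad r\in(s_i,s_n].$$

Following [1], a *generalized right point of tangency* is a point $p_{ij}>s_i$ with

$$\partial_-f_j(p_{ij})\le T_{ij}(p_{ij})\le\partial_+f_j(p_{ij}),\tag{3}$$

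where we read $\partial_+f_j(s_n)$ as $+\infty$. The theorem of [1] presupposes these points, and we fix any one for each pair. They always exist when the $f_j$ are continuous (Appendix A).

By (3), the line through the corner with slope $T_{ij}(p_{ij})$ supports $f_j$. Hence **$p_{ij}$ minimizes $T_{ij}$**, and this is the only property of $p_{ij}$ that we use. The *clamped* point $\tilde p_{ij}$ is the point of $[s_{j-1},s_j]$ nearest to $p_{ij}$. It exceeds $s_i$, and it lies between $p_{ij}$ and any point of $I_j$.

If $f_j$ is given as a convex function beyond $s_n$, one may also take $p_{ij}$ there. The proofs are then unchanged, with $T_{ij}$ defined on the larger interval.

## IV. SPEED PLANNING

The proof has three steps.

- Lemma 1 draws a line from each corner that stays below $f$ on that corner's piece and on all later pieces.
- Lemma 2 selects a line that also stays below $f$ on all earlier pieces.
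- Averaging this line over a speed profile gives the theorem.

**Lemma 1.** *For each $1\le i<n$, choose $j>i$ minimizing $T_{ij}(\tilde p_{ij})$. Put $b_i=\tilde p_{ij}$, and let $\ell_i$ be the line through $(s_i,f(s_i))$ and $(b_i,f_j(b_i))$. Then $b_i\in I_j$, and*

$$\ell_i\le f\ \text{ on }(s_{i-1},s_n],\quad\text{with equality at }s_i\text{ and }b_i.$$

*Proof.* Let $r\in I_k$ with $k>i$. The set $\{x:T_{ik}(x)\le T_{ik}(r)\}$ is an interval, because it is where the convex function $f_k$ lies on or below a line. It contains $r$ and $p_{ik}$, so it contains $\tilde p_{ik}$. Thus

$$T_{ij}(b_i)\le T_{ik}(\tilde p_{ik})\le T_{ik}(r),$$

which says that $\ell_i\le f$ on $(s_i,s_n]$.

In particular, $f_j(b_i)=\ell_i(b_i)\le f(b_i)$. This excludes $b_i=s_{j-1}$, where $f=f_{j-1}<f_j$. So $b_i\in I_j$ and $\ell_i(b_i)=f(b_i)$.

Finally, $f_i-\ell_i$ is convex, zero at $s_i$, and negative at $b_i>s_i$ because $f_i<f_j$. It is therefore non-negative to the left of $s_i$, which gives $\ell_i\le f$ on $I_i$. $\square$

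We call the pair $(s_i,b_i)$ the *$i$-th bridge*, and say that it *spans* $\bar r$ if $s_i<\bar r\le b_i$.

**Lemma 2.** *If some bridge spans $\bar r$, let $i$ be the least index of such a bridge and put $\ell=\ell_i$. Otherwise, put $i=m$ and let $\ell$ be a supporting line of $f_m$ at $\bar r$. Then $\ell\le f$ on $(s_0,s_n]$.*

*Proof.* By Lemma 1 or by (1), we have $\ell\le f$ on $(s_{i-1},s_n]$, with equality at a point $b\ge\bar r$. We extend this inequality to $I_k$ for $k=i-1,\dots,1$ in turn.

Suppose that $\ell\le f$ on $(s_k,s_n]$. Since $s_k<\bar r$ and the $k$-th bridge does not span $\bar r$, we have $s_k<b_k<\bar r\le b$. Hence

$$\ell(b_k)\le f(b_k)=\ell_k(b_k),\qquad\ell(b)=f(b)\ge\ell_k(b).$$

The affine function $\ell-\ell_k$ is thus non-positive to the left of $b_k$. So $\ell\le\ell_k\le f$ on $I_k$. $\square$

**The candidates.** The candidate $(m,m)$ is the constant-speed profile $r_m=\bar r$, $\beta_m=1$, with value $y_{mm}=f_m(\bar r)$. For $i<m\le j$ with $\tilde p_{ij}\ge\bar r$, the candidate $(i,j)$ is

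$$r_i=s_i,\quad r_j=\tilde p_{ij},\quad\beta_i=\frac{r_j-\bar r}{r_j-r_i},\quad\beta_j=\frac{\bar r-r_i}{r_j-r_i},\tag{4}$$

with value $y_{ij}=\beta_if_i(r_i)+\beta_jf_j(r_j)$. Each unused piece $k$ receives weight zero and the speed $s_k$.

**Theorem 1** (part (a) is [1, Thm. 2], corrected as in Remark 1). *Under the assumptions of Section III, the following hold.*

*(a) The optimal value of (2) is the least candidate value. Every candidate attaining it is feasible and optimal.*

*(b) The first bridge that spans $\bar r$, with the weights (4), is such a candidate. If no bridge spans $\bar r$, the constant-speed profile is one.*

*Proof.* Take $\ell$ from Lemma 2. Every feasible solution and every candidate has non-negative weights of sum one, has mean speed $\bar r$, and satisfies $s_0<r_k\le s_k$ for all $k$. Therefore

$$\sum_k\beta_kf_k(r_k)\ \ge\ \sum_k\beta_kf(r_k)\ \ge\ \sum_k\beta_k\ell(r_k)\ =\ \ell(\bar r).\tag{5}$$

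The profile in (b) is a feasible candidate: for a bridge, $s_i<\bar r\le b_i\in I_j$ gives $i<m\le j$. It uses only speeds at which $f=\ell$, so it attains equality throughout (5). Thus $\ell(\bar r)$ is both the optimal value and the least candidate value.

A candidate is infeasible only if $r_j=s_{j-1}$. Since $\beta_j>0$, the first inequality in (5) is then strict, so this candidate does not attain the minimum. $\square$

**Remark 1 (the printed statement).** Part (a) differs from the text of [1, Thm. 2] in three places:

- the final "max" and "arg max" are replaced by "min" and "arg min";
- the formulas for $\beta_i$ and $\beta_j$ are interchanged;
- pairs with $\tilde p_{ij}<\bar r$ are omitted, in line with the condition $r_2\ge\bar r$ in [1, Lemma 5].

Appendix B shows that each correction is necessary.

**Remark 2 (other uses of the line).** For any measurable speed profile $v:[0,t]\to(s_0,s_n]$ with mean $\bar r$, Lemma 2 gives

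$$\int_0^tf(v(\tau))\,d\tau\ge t\,\ell(\bar r)=t\,f^*(\bar r).$$

So the profile in (b) is optimal among all such profiles, and not only among those with one speed per piece.

Averaging $\ell\le f$ also gives $f^*\ge\ell$ on $(s_0,s_n]$. The total emission $c(t)=tf^*(D/t)$ therefore lies above the affine function $t\mapsto t\,\ell(D/t)$ and meets it at $t=D/\bar r$. Since $\bar r\in(s_0,s_n)$ is arbitrary, $c$ is convex on $[D/s_n,D/s_0)$; compare [1, Prop. 1].

**Remark 3 (evaluation).** The bridges can be computed once per road segment from the $O(n^2)$ points of tangency. Given $\bar r$, a binary search in the running maxima $\max_{k\le i}b_k$ finds the least $i$ with $b_i\ge\bar r$. If this index exists and $s_i<\bar r$, its bridge is the first to span $\bar r$. Otherwise no bridge does. Each later solution of (2) thus takes $O(\log n)$ operations and at most two evaluations of $f$.

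## V. CONCLUSION

We have reproved the speed planning theorem of Su *et al.* by constructing one line below the emission rate. The staircase shape makes the least-slope line from a corner valid on that corner's own piece, and a comparison of two lines carries the first spanning one across the earlier pieces. Existence of an optimum, sufficiency of two speeds, and the location of those speeds then all follow from (5).

## VI. APPENDIX

### A. Existence of the Points of Tangency

A convex function is continuous at interior points of its domain. So if $f_j$ is continuous at $s_n$, then $T_{ij}$ is continuous on $(s_i,s_n]$. It tends to $+\infty$ as $r\downarrow s_i$, because $f_j(s_i)>f(s_i)$. Hence it has a minimizer $p$.

The line through the corner with slope $T_{ij}(p)$ lies on or below $f_j$ on $(s_i,s_n]$ and meets it at $p$. Taking one-sided difference quotients at $p$ gives (3).

### B. An Example

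**Example 1.** Let $(s_0,s_1,s_2)=(1,2,5)$, $f_1(r)=r^2$, and $f_2(r)=r^2+1$. Then

$$T_{12}(r)=6+\frac{(r-3)^2}{r-2},$$

so the only bridge is $(2,3)$, with $\ell_1(r)=6r-8$.

(i) For $\bar r=9/4$, the bridge spans $\bar r$. The weights $(3/4,1/4)$ give the optimum $y_{12}=11/2$. Taking a maximum would select $y_{22}=97/16$ instead. Interchanging the weights would give the wrong mean speed, $11/4$.

(ii) For $\bar r=4$, no bridge spans $\bar r$, and the optimum is $f(4)=17$. If the pair $(1,2)$ were kept, (4) would give the weights $(-1,2)$ and the unattainable value $16$.
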